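# MORE DATA CAN HURT MONTE CARLO BAYESIAN DECISIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

An additional observation never increases the expected loss of an exact Bayesian action. We ask whether this remains true when the action is computed from $m$ independent draws from the posterior. For a loss $\ell(\theta-a)$ on $\mathbf R^q$ that is minimized at zero and has a continuous positive definite Hessian, the usual Monte Carlo action has this property for infinitely many $m$ if and only if $\ell$ is quadratic. For any other such loss, one fixed experiment is harmful for all large $m$.

We then allow any rule that sees the posterior only through the draws. With finitely many actions, each of which is sometimes the only Bayesian action, consistent rules with the property exist if and only if the differences between losses are bounded. We construct such a rule with regret of order $m^{-1/2}$ and show that this order cannot be improved. For choosing an interval of length one for a parameter in $[0,2]$, no rule with the property has smaller worst-case regret than a coin toss, however large $m$ is.

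*Key words:* Bayesian action; value of information; Monte Carlo integration; LINEX loss; randomized rules; Ramsey's theorem.

## 1. INTRODUCTION

A basic fact of decision theory is that a Bayesian has no reason to refuse a free observation (Blackwell, 1953; Good, 1967). Its proof assumes that the Bayesian action is computed exactly. Let $\Theta$ be the parameter space, $\mathcal A$ the action space and $L(\theta,a)\ge0$ the loss. For a posterior $p$, put
$$r(p,a)=\int L(\theta,a)\,dp,\qquad r^*(p)=\inf_{a\in\mathcal A}r(p,a).$$

Shao (1989) studied the action $a_m$ that minimizes an importance sampling approximation to $r(p,\cdot)$. He obtained its consistency and limit distribution with the data held fixed, and recommended an importance function resembling the posterior. We take the importance function to be the posterior itself. Thus $\theta_1,\dots,\theta_m$ are independent draws from $p$, and
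$$a_m\ \text{ minimizes }\ m^{-1}\sum_{i=1}^mL(\theta_i,a).\tag{1.1}$$
Our question is what happens when $m$ is held fixed and the data change. Can an observation make $a_m$ worse, and if so, can the draws be used in some other way that prevents this?

An *$m$-draw rule* chooses an action $\delta(\theta_1,\dots,\theta_m)$, possibly with extra randomization. It may depend on $L$, but it sees $p$ only through the draws. Its expected loss and its *regret* are
$$R(p)=E\,r\big(p,\delta(\theta_1,\dots,\theta_m)\big),\qquad D(p)=R(p)-r^*(p).$$

Let $\mathcal P$ be the set of finitely supported distributions on $\Theta$. An *experiment* consists of a prior $\pi\in\mathcal P$ and an observation $X$ with finitely many outcomes. If outcome $j$ has probability $\alpha_j>0$ and gives the posterior $p_j$, then $\pi=\sum\alpha_jp_j$. Every such decomposition of $\pi$ arises from an experiment, with likelihood $\alpha_jp_j(\theta)/\pi(\theta)$. Observing $X$ changes the expected loss of the rule by
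$$\Delta=\sum_j\alpha_jR(p_j)-R(\pi).\tag{1.2}$$

We call the rule *monotone* if $\Delta\le0$ for every experiment, that is, if $R$ is concave on $\mathcal P$. The prior may be the posterior from earlier data, so this is the requirement that further data never hurt. A sequence of rules is *consistent* if $D(p)\to0$ for each $p\in\mathcal P$. Working with $\mathcal P$ strengthens our negative results. The proofs of the positive ones apply to general posteriors whenever the integrals are finite.

The connection between concavity and the value of information goes back to DeGroot (1962). The closest recent work is that of Whitmeyer (2023) and Iqbal and Rainforth (2026). Whitmeyer studies which deterministic distortions of the posterior preserve the value of information in all decision problems at once. Iqbal and Rainforth give the concavity criterion for a fixed decision rule, and note that averaging over rules can sometimes restore concavity. Vul et al. (2014) studied the cost of deciding from a few posterior draws. For two hypotheses, the expected loss of (1.1) is the limiting conditional risk of the $m$-nearest neighbor classifier (Cover and Hart, 1967), whose lack of concavity is familiar. We know of no earlier work that characterizes the losses for which (1.1) is monotone, or the accuracy available to monotone rules with a fixed number of draws.

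Section 2 answers the first question for smooth convex estimation losses. Section 3 treats arbitrary rules, for finite action spaces and then for interval estimation. Examples and remarks are in Section 4, and the theorems are proved in the Appendix.

## 2. THE MONTE CARLO ACTION UNDER SMOOTH LOSS

Write $R_m$, $D_m$ and $\Delta_m$ for the quantities above when the rule is (1.1).

**Condition A.**

A1. $\Theta=\mathcal A=\mathbf R^q$ and $L(\theta,a)=\ell(\theta-a)$, where $\ell\ge0$ and $\ell(0)=0$.

A2. $\ell$ is twice continuously differentiable, and its Hessian is positive definite everywhere.

Under Condition A, both $a_m$ and the Bayesian action exist and are unique. The LINEX losses (see Zellner, 1986) are
$$\varphi_\beta(t)=(e^{\beta t}-1-\beta t)/\beta^2\quad(\beta\ne0),\qquad\varphi_0(t)=t^2/2.$$
We say that $\ell$ is of *LINEX type* if $\ell(x)=\sum_{i=1}^q\varphi_{\beta_i}((Ax)_i)$ for an invertible matrix $A$ and real numbers $\beta_i$. The positive definite quadratic forms are the case where all $\beta_i=0$.

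**Theorem 1.** Assume Condition A.

(i) If $\ell$ is a quadratic form, then $a_m$ is monotone for every $m$.

(ii) If $\ell$ is not of LINEX type, there is an experiment with two outcomes for which $m\Delta_m$ has a positive finite limit.

(iii) If $\ell$ is of LINEX type but not quadratic, there is an experiment with two outcomes for which $m^2\Delta_m$ has a positive finite limit. For these losses, every experiment has $\limsup m^2\Delta_m<\infty$.

In particular, $a_m$ is monotone for infinitely many $m$ if and only if $\ell$ is a quadratic form.

In case (ii) the harm has the same order as the entire Monte Carlo regret. The harmful experiments do not move the Bayesian action, so an exact Bayesian would be indifferent to them. On average, however, they make that action harder to compute.

The proof shows that, if no experiment does harm of order $1/m$, then the Hessian of $\ell$ is a quadratic polynomial in its gradient. This is the equation satisfied by cumulant functions with quadratic variance (Morris, 1982), although $\ell$ need not be a cumulant function. Concavity imposes a sign on the quadratic part, and a nonzero part with that sign is incompatible with $\ell$ being finite everywhere. The remaining affine case parallels Letac's (1989) characterization of products of normal and Poisson families.

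## 3. OTHER WAYS OF USING THE DRAWS

### 3.1. A Monotone Rule for Finitely Many Actions

Let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, and let $\Theta$ be arbitrary. Write $\bar L(\theta)=k^{-1}\sum_aL(\theta,a)$. Suppose that $0\le L\le1$, and set
$$c=(k\log k)^{1/4}m^{-1/2},\qquad\lambda=c^3/8.$$
If $c>1$, take a fixed action. Otherwise proceed as follows.

*Step 1.* Generate one random variable $T$, uniform on $(0,1)$.

*Step 2.* Let each draw $\theta_i$ independently cast one vote, which goes to action $a$ with probability
$$k^{-1}\{1+T[\bar L(\theta_i)-L(\theta_i,a)]\}.$$
Let $N_a$ be the number of votes for $a$, and put $s_a=(1+c)^{N_a}/\sum_b(1+c)^{N_b}$.

*Step 3.* Take action $a$ with probability
$$\frac{c^{-1}\log(1+cs_a)+\lambda N_a}{1+\lambda m}.\tag{3.1}$$
These numbers sum to at most one. With the remaining probability, choose an action uniformly.

**Theorem 2.** If there are $k\ge2$ actions and $0\le L\le1$, this rule is monotone for every $m$, and
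$$\sup_pD(p)\le2(k\log k)^{3/4}m^{-1/2}.$$

Given $T$, the choice probabilities form the gradient of a convex polynomial, up to a common additive term. Averaging over $T$ then turns the expected gain into the polynomial itself. Integrating along a ray by sampling a uniform point is a device from mechanism design; see Dughmi et al. (2017). Those authors also implement a convex gradient exactly from samples, using a random and unbounded number of them. Our sample size is fixed, and we check convexity through second differences, as Chang and Davis (1984) did for Bernstein polynomials.

Theorem 2 also applies when $\Theta$ and $\mathcal A$ are compact metric spaces and $L$ is jointly continuous. Rescaling $L$ and using slowly refined finite subsets of $\mathcal A$ gives monotone rules with $\sup_pD(p)\to0$.

### 3.2. The Cost of Monotonicity

**Condition B.** $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, and each action is the unique Bayesian action for some $p\in\mathcal P$.

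Along a segment $p_t=(1-t)p_0+tp_1$ in $\mathcal P$, the function $t\mapsto r^*(p_t)$ is concave and piecewise linear. Under Condition B it has a break point on some segment. After shortening that segment, it has exactly one.

**Theorem 3.** Assume Condition B.

(i) Suppose that $r^*(p_t)$ has exactly one break point $t_0\in(0,1)$, and fix $0<t_1<t_0<t_2<1$. There is a $C>0$ such that, for all $m$, every monotone $m$-draw rule satisfies
$$D(p_{t_1})+D(p_{t_2})\ge Cm^{-1/2}.$$

(ii) If $L(\cdot,a)-L(\cdot,b)$ is unbounded for some $a,b$, then no sequence of monotone rules is consistent. If in addition $k=2$, the action of a monotone rule has the same distribution under every $p\in\mathcal P$.

The posteriors in (i) do not depend on $m$. By contrast, Hoeffding's inequality shows that $D_m(p)$ is exponentially small at each fixed $p\in\mathcal P$. Also, a loss with bounded differences can be brought into $[0,1]$ by subtracting $\min_aL(\theta,a)$ and rescaling, which does not affect monotonicity. Theorems 2 and 3 therefore give the following.

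**Corollary.** Under Condition B, $a_m$ fails to be monotone for all large $m$, however ties are broken. A consistent sequence of monotone rules exists if and only if all differences $L(\cdot,a)-L(\cdot,b)$ are bounded. In that case the minimax regret among monotone $m$-draw rules has exact order $m^{-1/2}$.

### 3.3. Interval Estimation

With infinitely many actions, a bounded loss is not enough. Suppose that an interval $[a,a+1]$ is to be reported, and let
$$\Theta=[0,2],\qquad\mathcal A=[0,1],\qquad L(\theta,a)=I\{\theta\notin[a,a+1]\}.\tag{3.2}$$

**Theorem 4.** In problem (3.2), $\sup_pD_m(p)\le3m^{-1/2}$. However, for every $m$, every monotone $m$-draw rule has
$$\sup_{p\in\mathcal P}D(p)\ge1/2.$$
Equality is attained by the monotone rule that ignores the draws and chooses $a=0$ or $a=1$ by a fair coin.

The proof uses Ramsey's theorem to reduce to a function that sees only the order of the draws. Alon et al. (2019) used such a reduction for privately learning thresholds. We then show that concavity prevents this function from using the order at all. That step is an elementary instance of the stability of Hilbert space, in the sense of Krivine and Maurey (1981).

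## 4. EXAMPLES AND REMARKS

### 4.1. Two Examples

**Example 1.** Take $\Theta=\mathcal A=\{0,1\}$, zero-one loss and $m=3$, so that $a_m$ is the majority of three draws. If $t$ is the posterior probability of $1$ and $u=t(1-t)$, then $R_3=u+4u^2$. Start from $t=0.1$, and let $X$ move $t$ to $0$ or $0.2$ with equal probabilities. Observing $X$ raises the probability of error from $0.1224$ to $0.1312$.

Now use the majority with probability $2/5$, and the first draw otherwise. Then $R=\frac85(u+u^2)$, whose second derivative in $t$ is $-96u/5$. This rule is monotone, but less accurate.

**Example 2.** Let $\ell(x)=\log\cosh x$. Let the prior put mass $1/2$ at $0$ and $1/4$ at each of $\pm s$, and observe $X=|\theta|$. The Bayesian action is $0$ before and after the observation. By (A.1) below, the limit of $2m$ times the expected regret is
$$\frac{\tanh^2s}{2-\tanh^2s}\ \text{ without }X,\qquad\tfrac12\sinh^2s\ \text{ with }X.$$
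For $s=2$ these are $0.868$ and $6.577$. A statistician who conditions on $X$ thus needs, asymptotically, about $7.6$ times as many draws to do equally well. The factor is unbounded as $s\to\infty$.

### 4.2. Concluding Remarks

(1) With other importance functions, even squared error loss can fail. Let the prior be uniform on $\{\pm1,\pm3\}$ and let $X=|\theta|$. Shao's asymptotic variance is $\Sigma=\sum\theta^2p^2/h$, and the regret is asymptotic to $\Sigma/m$. The best importance function is $h\propto|\theta|p$, which gives $\Sigma=(\int|\theta|\,dp)^2$. This equals $4$ without $X$ and averages $5$ with $X$.

(2) Theorems 3 and 4 concern a bounded number of draws and no other access to the posterior. They do not cover procedures that also evaluate the posterior density.

(3) We have not characterized the losses for which $a_m$ is monotone at a single given $m$, and we do not know the best dependence on $k$ in Theorem 2.

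## APPENDIX

**Proof of Theorem 1.** If $\ell$ is a quadratic form, $a_m$ is the mean of the draws and $R_m=(1+1/m)r^*$. The function $r^*$ is concave, being an infimum of affine functions. This proves (i). The rest of the proof has five steps.

*Step 1: the regret to first order.* Let $\psi=\nabla\ell$ and $H=\nabla^2\ell$. Let $\mathcal P_0$ be the convex set of $p\in\mathcal P$ with $\int\psi\,dp=0$, that is, with Bayesian action $0$. For $p\in\mathcal P_0$ put
$$J=\int H\,dp,\qquad K=\int\psi\psi^{\mathsf T}dp,\qquad\tau(p)=\operatorname{tr}(J^{-1}K).$$

By the implicit function theorem, $a_m$ is a continuously differentiable function of the vector $\hat p$ of empirical frequencies, on the closed simplex over the support of $p$. Hence $m^{1/2}a_m\to_dN(0,J^{-1}KJ^{-1})$, as in Shao (1989, Theorem 3). Moreover, $r(p,a_m)-r^*(p)$ is at most a constant times $\|\hat p-p\|^2$, and $m^2E\|\hat p-p\|^4$ is bounded. Taylor expansion and uniform integrability give
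$$D_m(p)=\frac{\tau(p)}{2m}+o(m^{-1}).\tag{A.1}$$

On $\mathcal P_0$, the function $r^*(p)=\int\ell\,dp$ is affine. If $\tau$ is not concave there, some experiment with two outcomes therefore has $\lim m\Delta_m>0$. To prove (ii), we assume that $\tau$ is concave on $\mathcal P_0$ and show that $\ell$ is of LINEX type. Both properties are invariant under invertible linear changes of coordinates.

*Step 2: the Hessian is a quadratic polynomial in the gradient.* By the inverse function theorem, the range of $\psi$ contains a neighborhood of $\psi(0)=0$. For each $x$ there are thus $\epsilon>0$ and $x'$ with $\psi(x')=-\epsilon\psi(x)$. Mixing the resulting two-point distributions shows that every finite set is contained in the support of a member of $\mathcal P_0$. In particular, we can fix $p\in\mathcal P_0$ whose matrix $K$ has smallest eigenvalue $\kappa>0$. Choose coordinates in which $J=I$.

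Let $\eta$ be a finitely supported signed measure with $\int d\eta=0$ and $\int\psi\,d\eta=0$. Write $\dot J=\int H\,d\eta$ and $\dot K=\int\psi\psi^{\mathsf T}d\eta$. Take $p'\in\mathcal P_0$ whose support contains that of $\eta$. At $(1-\epsilon)p+\epsilon p'$, the second derivative of $\tau$ in direction $\eta$ is nonpositive. Letting $\epsilon\to0$ shows that the coefficient of $t^2$ in $\operatorname{tr}[(I+t\dot J)^{-1}(K+t\dot K)]$ is nonpositive. Hence
$$\operatorname{tr}(\dot J\dot K)\ge\operatorname{tr}(\dot J^2K)\ge\kappa\operatorname{tr}(\dot J^2).\tag{A.2}$$

So every $\eta$ that annihilates the functions $1$, $\psi_i$ and $\psi_i\psi_j$ also annihilates the entries of $H$. These entries therefore lie in the span of those functions:
$$H(x)=V(\psi(x)),\qquad V(v)=V_0+\sum_nv_nB_n+\Lambda(vv^{\mathsf T}),\tag{A.3}$$
where $V_0$ and the $B_n$ are symmetric matrices and $\Lambda$ is a linear map on symmetric matrices. Since $\nabla\psi=V(\psi)$, the function $\ell$ is infinitely differentiable.

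The functions $1$, $\psi_i$ and $\psi_i\psi_j$ ($i\le j$) are linearly independent, because the range of $\psi$ has interior points. Hence $\dot K$ can be any symmetric matrix $S$, and (A.2) becomes
$$\operatorname{tr}[\Lambda(S)S]\ge\kappa\operatorname{tr}[\Lambda(S)^2].\tag{A.4}$$

*Step 3: the quadratic part vanishes.* Let $f=\log\det H$. Symmetry of third derivatives and (A.3) give $\partial_iH_{jl}=\partial_lH_{ij}=\sum_n(\partial_nV_{ij})(\psi)H_{nl}$. Therefore
$$\partial_if=\sum_{j,l}(H^{-1})_{lj}\,\partial_iH_{jl}=\sum_j(\partial_jV_{ij})(\psi).$$
Thus $\nabla f=b+M\psi$ for a constant vector $b$ and a constant matrix $M$. Let $e_i$ be the unit vectors and $S_{ij}=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$. Then
$$\operatorname{tr}M=\sum_{i,j}\partial_i\partial_jV_{ij}=\tfrac12\sum_{i,j}\operatorname{tr}[\Lambda(S_{ij})S_{ij}].$$
Suppose that $\Lambda\ne0$. By (A.4), $\operatorname{tr}M>0$.

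A linear change of coordinates replaces $M$ by a similar matrix, so we may now arrange that $H(0)=I$. The matrix $\nabla^2f=MH(x)$ is symmetric for all $x$. Hence $M$ is symmetric and commutes with every $H(x)$.

Let $\mu>0$ be an eigenvalue of $M$. After a rotation, write $x=(y,z)$, where $y\in\mathbf R^d$ ranges over its eigenspace. Then $H$ is block diagonal, so $\ell=\ell_1(y)+\ell_2(z)$. The function $F=d^{-1}\log\det\nabla^2\ell_1$ satisfies $\nabla^2F=(\mu/d)\nabla^2\ell_1$. By the inequality of arithmetic and geometric means,
$$\operatorname{tr}\nabla^2F\ge\mu e^F\quad\text{on }\mathbf R^d.$$

This is impossible, by the following argument of Keller (1957) and Osserman (1957). On the ball $\|y\|<\rho$, the function $w=-2\log(1-\|y\|^2/\rho^2)$ satisfies $\operatorname{tr}\nabla^2w\le(4d+8)\rho^{-2}e^w$. The function $F-w$ has an interior maximum, at which $\mu e^{F-w}\le(4d+8)\rho^{-2}$. Since $w(0)=0$, we get $\mu e^{F(0)}\le(4d+8)\rho^{-2}$ for every $\rho$, a contradiction. So $\Lambda=0$, and $H$ is an affine function of $\psi$ in any linear coordinates.

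*Step 4: the affine case.* In coordinates with $H(0)=I$, write $H=I+\sum_n\psi_nB_n$. Differentiating at $0$ shows that $(B_n)_{ij}=\partial_n\partial_i\partial_j\ell(0)$, which is symmetric in all three indices. Consequently
$$\partial_lH_{ij}=\sum_n(B_n)_{ij}H_{nl}=(B_iH)_{jl}.$$
The left side is symmetric in $j$ and $l$. So $B_i$ commutes with every $H(x)$, and hence with every $B_n$.

One rotation therefore makes all the $H(x)$ diagonal, and then $\ell(x)=\sum_i\ell_i(x_i)$. On the $i$th axis the affine relation reads $\ell_i''=1+\beta_i\ell_i'$ for a constant $\beta_i$. Since $\ell_i(0)=\ell_i'(0)=0$, we obtain $\ell_i=\varphi_{\beta_i}$. This proves (ii).

*Step 5: losses of LINEX type.* In suitable coordinates the regret is a sum of one-dimensional regrets. A coordinate with $\beta=0$ contributes $\operatorname{Var}_p(\theta)/(2m)$.

For a coordinate with $\beta\ne0$, put $Y_i=e^{\beta\theta_i}/\int e^{\beta\theta}dp-1$ and $\mu_j=EY_1^j$, and let $\bar Y$ be the mean of the $Y_i$. The Bayesian action is $\beta^{-1}\log\int e^{\beta\theta}dp$, and $a_m$ exceeds it by $\beta^{-1}\log(1+\bar Y)$. This coordinate thus contributes
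$$\beta^{-2}E\big[(1+\bar Y)^{-1}-1+\log(1+\bar Y)\big].$$
As $\bar Y$ stays in a compact subset of $(-1,\infty)$, the bracket equals $\frac12\bar Y^2-\frac23\bar Y^3+\frac34\bar Y^4+O(|\bar Y|^5)$. The contribution is therefore
$$\beta^{-2}\left[\frac{\mu_2}{2m}-\frac{2\mu_3}{3m^2}+\frac{9\mu_2^2}{4m^2}\right]+O(m^{-5/2}).\tag{A.5}$$

If some outcome of an experiment changes the Bayesian action, then $\Delta_m\to\sum\alpha_jr^*(p_j)-r^*(\pi)<0$, by uniqueness of Bayesian actions. Among distributions with a common Bayesian action, $r^*$, $\mu_2$, $\mu_3$ and the variances of the quadratic coordinates are all affine in $p$. For any other experiment, only the terms in $\mu_2^2$ and the remainders survive in (1.2), so $\Delta_m=O(m^{-2})$.

Finally, work on an axis with $\beta\ne0$. Let $p_1$ be the point mass at $0$, and let $p_2$ give $e^{\beta\theta}$ the values $1/2$ and $3/2$ with equal probabilities. Both have Bayesian action $0$, and their values of $\mu_2$ are $0$ and $1/4$. With $\alpha_1=\alpha_2=1/2$, (A.5) gives $m^2\Delta_m\to9/(256\beta^2)$. This proves (iii). □

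**Proof of Theorem 2.** If $c>1$, then $R$ is affine and the bound exceeds $1$. Assume $c\le1$. For a vector $n$ of nonnegative integers, let
$$Z(n)=\sum_a(1+c)^{n_a},\qquad g(n)=c^{-1}\log Z(n)+\frac\lambda2\sum_an_a(n_a-1),$$
and let $s_a=(1+c)^{n_a}/Z(n)$. Write $\nabla_ag(n)=g(n+e_a)-g(n)$. Direct calculation gives
$$\nabla_ag=c^{-1}\log(1+cs_a)+\lambda n_a,\qquad\nabla_a\nabla_bg=c^{-1}\log(1+M_{ab})+\lambda I\{a=b\},$$
where
$$M_{ab}=\frac{c^2(s_aI\{a=b\}-s_as_b)}{(1+cs_a)(1+cs_b)}.$$

The matrix $M$ is positive semidefinite, since it is congruent to a multinomial covariance matrix. Also $|M_{ab}|\le c^2/4$ and $\sum_b|M_{ab}|\le c^2/2$. We have $|\log(1+z)-z|\le z^2$ for $|z|\le1/4$. The symmetric matrix with entries $\log(1+M_{ab})-M_{ab}$ therefore has absolute row sums, and hence operator norm, at most $c^4/8=c\lambda$. It follows that the matrix $(\nabla_a\nabla_bg(n))$ is positive semidefinite for every $n$.

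For a probability vector $x$, let $N^{(j)}$ be multinomial with $j$ trials and cell probabilities $x$. Define
$$G(x)=(m+1)^{-1}E_x\,g(N^{(m+1)}).$$
In a direction $v$ with $\sum v_a=0$, this polynomial has derivatives
$$\partial_vG=\sum_av_aE_x\nabla_ag(N^{(m)}),\qquad\partial_v^2G=m\sum_{a,b}v_av_bE_x\nabla_a\nabla_bg(N^{(m-1)})\ge0.$$
So $G$ is convex on the simplex.

Put $\bar r=\int\bar L\,dp$, $y_a=[\bar r-r(p,a)]/k$ and $u=(1/k,\dots,1/k)$. Given $T=t$, the vote counts are multinomial with probabilities $u+ty$. The probability (3.1) is $\nabla_ag(N)/(1+\lambda m)$, and a uniformly chosen action has expected loss $\bar r$. Therefore
$$R(p)=\bar r-\frac{k}{1+\lambda m}\int_0^1\partial_yG(u+ty)\,dt=\bar r-\frac{k[G(u+y)-G(u)]}{1+\lambda m}.\tag{A.6}$$
Both $\bar r$ and $y$ are affine in $p$, so $R$ is concave.

To bound the regret, let $y^*=\max_ay_a$, so that $ky^*=\bar r-r^*(p)\in[0,1]$. The quadratic part of $g$ contributes $\lambda m\|x\|^2/2$ to $G(x)$, which is smallest at $x=u$. For the logarithmic part, keeping one term of $Z$ gives
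$$E_{u+y}\log Z(N^{(m+1)})\ge(m+1)(k^{-1}+y^*)(c-c^2/2),$$
while Jensen's inequality gives
$$E_u\log Z(N^{(m+1)})\le\log k+(m+1)c/k.$$
Thus $k[G(u+y)-G(u)]\ge ky^*-c-k\log k/(cm)$. By (A.6),
$$D(p)\le\lambda m+c+\frac{k\log k}{cm}=\Big[\tfrac98+(k\log k)^{-1/2}\Big](k\log k)^{3/4}m^{-1/2}.$$
The bracket is less than $2$ for $k\ge2$. □

**Proof of Theorem 3.** (i) We begin with Le Cam's two-point argument. Let $\gamma>0$ be the drop in the slope of $r^*(p_t)$ at $t_0$. Let $\epsilon=\epsilon_0m^{-1/2}$, where $0<\epsilon_0<\min(t_0-t_1,t_2-t_0)$, and write $p_\pm=p_{t_0\pm\epsilon}$. For every action $a$,
$$r(p_-,a)+r(p_+,a)\ge2r^*(p_{t_0})=r^*(p_-)+r^*(p_+)+\gamma\epsilon.$$

A draw from $p_t$ can be generated from a Bernoulli($t$) variable. So the Kullback–Leibler divergence between the product measures $p_-^m$ and $p_+^m$ is at most $4\epsilon_0^2/[t_1(1-t_2)]$. By Pinsker's inequality we can fix $\epsilon_0$, independently of $m$, so that their total variation distance is at most $1/2$. Then every rule has
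$$D(p_-)+D(p_+)\ge\gamma\epsilon/2.$$

For a monotone rule, $D(p_t)$ is nonnegative and concave on each of $[0,t_0]$ and $[t_0,1]$, since $r^*(p_t)$ is affine there. Hence $D(p_{t_1})\ge t_1D(p_-)$ and $D(p_{t_2})\ge(1-t_2)D(p_+)$. This proves (i).

(ii) Let $d(\theta)$ be the vector with components $L(\theta,a)-\bar L(\theta)$, and let $d(p)=\int d\,dp$. For a monotone rule, let $\sigma(p)$ be the vector of action probabilities. It is continuous in total variation, because $m$ is finite. The function
$$W(p)=\langle d(p),\sigma(p)\rangle=R(p)-\int\bar L\,dp$$
is concave.

Choose points $z_n\in\Theta$ such that $\|d(z_n)\|\to\infty$ and $d(z_n)/\|d(z_n)\|$ converges, to $v$ say. Fix $p,p'\in\mathcal P$, $s>0$ and $\alpha\in(0,1)$. Let $p^{(n)}$ be the mixture that puts weight $s/\|d(z_n)\|$ on $z_n$ and the rest on $p$. Then $p^{(n)}\to p$ in total variation, whereas $d(p^{(n)})\to d(p)+sv$.

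Apply concavity of $W$ to $p^{(n)}$ and $p'$, and let $n\to\infty$. With $\bar p=\alpha p+(1-\alpha)p'$, this gives
$$\langle d(\bar p)+\alpha sv,\sigma(\bar p)\rangle\ge\alpha\langle d(p)+sv,\sigma(p)\rangle+(1-\alpha)W(p').$$
Divide by $\alpha s$, let $s\to\infty$, and then let $\alpha\to0$. We obtain $\langle v,\sigma(p')\rangle\ge\langle v,\sigma(p)\rangle$. Since $p$ and $p'$ are arbitrary, $\langle v,\sigma(p)\rangle$ is constant.

The vector $v$ is nonzero, has sum zero and does not depend on the rule. Take $a,b$ with $v_a\ne v_b$. By Condition B, a consistent sequence would have $\langle v,\sigma\rangle\to v_a$ at one posterior and $\langle v,\sigma\rangle\to v_b$ at another, which is impossible. When $k=2$, the number $\langle v,\sigma\rangle$ determines $\sigma$. □

**Proof of Theorem 4.** Let $F$ be the distribution function of $p$ and $F_m$ the empirical one. The minimum in (1.1) has expectation at most $r^*(p)$, so $D_m(p)\le2E\|F_m-F\|_\infty$. Integrating the inequality $P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$ (Massart, 1990) gives $D_m(p)\le3m^{-1/2}$. For the coin toss, $R$ is affine and at most $1/2$.

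It remains to prove the lower bound. Fix a monotone rule, and let $\bar D=\sup_pD(p)$ and $n=m+1$. Symmetrizing $EL(\theta_0,\delta(\theta_1,\dots,\theta_m))$, with the expectation over the rule's own randomization, gives a symmetric function $\Phi:\Theta^n\to[0,1]$ such that $R(p)=\int\Phi\,dp^n$.

Identify the point $x+s$ with the pair $(x,s)$, where $x\in(0,1)$ is its *position* and $s\in\{0,1\}$ its *label*. Action $a$ covers $(x,0)$ if and only if $a\le x$, and it covers $(x,1)$ if and only if $a\ge x$. Hence $r^*(p)$ is unchanged when the positions in the support of $p$ are moved by a strictly increasing map.

*Step 1: reduction to order patterns.* The *pattern* of an $n$-tuple consists of its labels and the relations $<,=,>$ among its positions. There are finitely many patterns.

Ramsey's theorem says that a finite coloring of the $d$-element subsets of an infinite set is constant on the $d$-element subsets of some infinite subset. Fix an integer $j\ge1$. For each pattern with $d$ distinct positions, color a $d$-element set of positions by the value of $\lfloor j\Phi\rfloor$ at the corresponding tuple. Applying the theorem to the patterns in turn gives an infinite set $X_j\subset(0,1)$. On tuples with positions in $X_j$, the function $\Phi$ is within $1/j$ of a function $\phi_j$ of the pattern alone.

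Along a subsequence, $\phi_j\to\phi$. Regard $\phi$ as a symmetric $[0,1]$-valued function of $n$ labeled positions, and put $\tilde R(p)=\int\phi\,dp^n$. Any finite set of positions can be mapped into $X_j$ by a strictly increasing map. Doing so and passing to the limit shows that, on finitely supported distributions over $(0,1)\times\{0,1\}$,
$$\tilde R\text{ is concave},\qquad r^*\le\tilde R\le r^*+\bar D.\tag{A.7}$$

*Step 2: the order is irrelevant.* Let $U\subset(0,1)$ be an open interval containing no position in the support of $p$. For finitely supported signed measures of total mass zero, define
$$Q(\eta,\eta')=-\int\phi\;d\eta\,d\eta'\,dp^{n-2}.$$
Then $Q(\eta,\eta)\ge0$. To see this, mix $p$ with a small multiple of a distribution that charges the support of $\eta$. Take the second derivative of $\tilde R$ in direction $\eta$ there, and let the multiple tend to zero.

Consider $\int\phi(z,z',\cdot)\,dp^{n-2}$ for points $z,z'$ with distinct positions in $U$. If both labels are $0$, it has a single value, by symmetry. If the labels differ, it has a value $k_{01}(p)$ when the point labeled $0$ is on the left, and a value $k_{10}(p)$ when that point is on the right.

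In $U$, choose $N$-element sets $A,B$ and points $y,y'$ with $A<y<B<y'$. Let $\eta$ be the uniform distribution on $A\times\{0\}$ minus the uniform distribution on $B\times\{0\}$. Let $\eta'$ be the point mass at $(y,1)$ minus the point mass at $(y',1)$. Then
$$Q(\eta,\eta)\le2/N,\qquad Q(\eta',\eta')\le2,\qquad|Q(\eta,\eta')|=|k_{01}(p)-k_{10}(p)|.$$
The Cauchy–Schwarz inequality, with $N\to\infty$, gives $k_{01}(p)=k_{10}(p)$.

Now let $p$ range over the distributions on $n-2$ given points with distinct positions outside $U$. Both sides of the last identity are homogeneous polynomials of degree $n-2$ in the weights, so the coefficients of the product of all the weights agree. (If $n=2$, there are no weights and the identity is used directly.) Thus, on tuples with distinct positions, $\phi$ is unchanged when two neighbors exchange labels. On such tuples it therefore depends only on the number of labels equal to $1$.

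*Step 3: two posteriors.* Take $2N$ distinct positions. Let $p$ be uniform on them, with the left $N$ labeled $1$ and the right $N$ labeled $0$. Let $p'$ be the same with the labels reversed. An action between the two halves covers all of $p$, while no action covers points from both halves of $p'$. So $r^*(p)=0$ and $r^*(p')=1/2$.

Under either distribution, $n$ draws contain a repetition with the same probability, which is at most $n^2/N$. Given no repetition, the number of labels equal to $1$ has the same law under both. By Step 2, $|\tilde R(p)-\tilde R(p')|\le n^2/N$. Then (A.7) gives
$$\bar D\ge\tilde R(p)\ge\tilde R(p')-n^2/N\ge\tfrac12-n^2/N.$$
Letting $N\to\infty$ completes the proof. □
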